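\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{R\'enyi Entropy Power and Best Constants in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi entropy power inequalities (REPIs) are studied in a given large dimension $n$. For orders $0<r<1$ and log-concave densities, the best exponent is determined exactly for $n\ge C_r$, and the best constant for $m$ summands is determined exactly for $n\ge C_rm^3$, where $C_r$ depends only on $r$. The extremizers are affine images of the density proportional to $e^{-|x|}$. Both results follow from a comparison theorem: in high dimension, among log-concave summands with prescribed and comparable entropy powers, dilates of this density minimize the R\'enyi entropy of the sum. For orders $r>1$, arbitrary densities and fixed $m$, the best constant and exponent are determined up to $o(1/n)$. The constant of Ram and Sason is multiplied by $(\kappa n+o(n))^{1/n}$, with an explicit $\kappa$.
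\end{abstract}

\section{Introduction}

Let $X\in\R^n$ have density $f$, let $r>0$ be different from $1$, and write $r'=r/(r-1)$. The $r$-entropy and the $r$-entropy power of $X$ are
\begin{equation}
h_r(X)=\frac1{1-r}\log\int f^r=-r'\log\|f\|_r,\qquad N_r(X)=e^{2h_r(X)/n}.
\end{equation}
Shannon's inequality~\cite{Shannon} says that $N_1$ is superadditive on independent vectors. Its R\'enyi versions take the form
\begin{equation}\label{repi}
N_r^\alpha\Bigl(\sum\nolimits_{i=1}^mX_i\Bigr)\ge c\sum\nolimits_{i=1}^mN_r^\alpha(X_i).
\end{equation}
Throughout, $m\ge2$ and the $X_i$ are independent and \emph{admissible}: their densities are in $L^r$ if $r>1$, and log-concave if $r<1$.

For $r>1$, the case $\alpha=1$ is due to Bobkov and Chistyakov~\cite{BC}, whose constant was raised by Ram and Sason~\cite{RS}. The case $c=1$ is due to Bobkov and Marsiglietti~\cite{BM}, whose exponent was lowered by Li~\cite{Li}. Marsiglietti and Melbourne~\cite{MM} treated $r<1$. Rioul~\cite{Rioul} derived all of these, together with versions for $0<\alpha<1$, from an inequality of Dembo, Cover and Thomas~\cite{DCT}. The resulting constant $c_\infty$ (for $\alpha=1$) and exponent $\alpha_\infty$ (for $c=1$) do not depend on $n$.

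Let $c_n=c_n(r,m)$ be the largest constant valid in $\R^n$ when $\alpha=1$. Let $\alpha_n=\alpha_n(r)$ be the smallest exponent valid in $\R^n$ for all $m$ when $c=1$. Wu and Li~\cite{WL} recently proved that $c_n\to c_\infty$ and $\alpha_n\to\alpha_\infty$, by testing on balls ($r>1$) and on radial exponential densities ($r<1$). They also showed that $c_n>c_\infty$ and $\alpha_n<\alpha_\infty$, and left the values of $c_n$ and $\alpha_n$ open. Sharp inequalities in a given dimension are known for $r=0$ (Brunn--Minkowski), $r=1$ and $r=\infty$~\cite{MMX}. For other orders, Wang and Madiman~\cite{WM} proposed generalized Gaussians as extremizers, which was disproved for $r=m=2$, $n=1$ in~\cite{JLPP}.

In this paper, the log-concave problem is solved exactly in all large dimensions. Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ with density proportional to $e^{-|x|}$. For $0<r<1$ we prove that
\begin{equation}\label{exact}
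c_n=\frac{N_r(Y_1+\cdots+Y_m)}{m\,N_r(Y)}\quad(n\ge C_rm^3),\qquad
2^{1/\alpha_n}=\frac{N_r(Y_1+Y_2)}{N_r(Y)}\quad(n\ge C_r),
\end{equation}
and identify the extremizers. For fixed $r>1$ and $m$ we prove that $(c_n/c_\infty)^n\sim\kappa n$ with an explicit $\kappa$, and a similar formula for $\alpha_n$. The forms with $0<\alpha<1$ follow, so that all six REPIs of~\cite{Rioul} are improved in high dimension. We do not evaluate $C_r$, and small dimensions remain open.

\section{Linearization and Rearrangement}

Let $\lambda=(\lambda_1,\ldots,\lambda_m)$ be a probability vector with positive entries and entropy $H(\lambda)$, and let $u=(1/m,\ldots,1/m)$. Put $s=1/r'$, $t_i=1-s\lambda_i$, and
\begin{gather*}
A(\lambda)=\frac1{|s|}\Bigl(\sum\nolimits_it_i\log t_i-(1-s)\log(1-s)\Bigr),\\
\Delta_\lambda(X)=h_r\Bigl(\sum\nolimits_i\sqrt{\lambda_i}X_i\Bigr)-\sum\nolimits_i\lambda_ih_r(X_i),\qquad
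A_n(\lambda)=\frac2n\inf_X\Delta_\lambda(X).
\end{gather*}
By induction, the case $c=1$ of~\eqref{repi} reduces to $m=2$. The linearization lemma~\cite[Lemma~1]{Rioul} therefore gives
\begin{equation}\label{lin}
\log c_n=\inf_\lambda A_n(\lambda),\qquad \frac1{\alpha_n}-1=\inf_{\lambda=(\lambda_1,\lambda_2)}\frac{A_n(\lambda)}{H(\lambda)}.
\end{equation}
The Dembo--Cover--Thomas inequality~\cite{DCT},~\cite[Theorem~1]{Rioul} reads
\begin{equation}\label{dct}
h_r\Bigl(\sum\nolimits_i\sqrt{\lambda_i}X_i\Bigr)-\sum\nolimits_i\lambda_ih_{1/t_i}(X_i)\ge\tfrac n2\operatorname{sgn}(s)A(\lambda).
\end{equation}
It is deduced in~\cite{Rioul} that $A_n\ge A$ in both ranges of $r$. By scaling, this means
\begin{equation}\label{free}
\log N_r\Bigl(\sum\nolimits_iX_i\Bigr)\ge\Psi\bigl(N_r(X_1),\ldots,N_r(X_m)\bigr),
\end{equation}
where
\[
\Psi(b)=\sup_\lambda\Phi_b(\lambda),\qquad\Phi_b(\lambda)=A(\lambda)+\sum\nolimits_i\lambda_i\log(b_i/\lambda_i).
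\]
The function $A$ is negative and has Hessian $\operatorname{diag}(|s|/t_i)$, so its unique minimum is at $u$. The known values are $c_\infty=e^{A(u)}$ and $1/\alpha_\infty=1+A(\frac12,\frac12)/\log2$. The location of the minimum in the next lemma is from~\cite{Li,MM}; we also need its nondegeneracy.

\begin{Lemma}\label{ratio}
Let $m=2$ and $\beta=1-1/\alpha_\infty$. Then $0<\beta<|s|/(2-s)$ and $A/H\ge-\beta$. Moreover, $A(\lambda)/H(\lambda)\to-\beta$ forces $\lambda\to u$.
\end{Lemma}
\begin{proof}
We have $\beta>0$ since $A<0$. Let $g(x)=(A+\beta H)(x,1-x)$ and $y=x(1-x)$. Then
\[
y\,g''(x)=\frac{|s|(2-s)y}{1-s+s^2y}-\beta
\]
increases strictly on $(0,\frac12]$. As $g(0)=g(\frac12)=g'(\frac12)=0$, Rolle's theorem gives a zero $x_0\in(0,\frac12)$ of $g''$. Hence $g''(\frac12)>0$, which is the upper bound on $\beta$. Also, $g$ is strictly convex on $[x_0,\frac12]$ and concave on $[0,x_0]$, so $g>0$ on $(0,\frac12)$. Finally, $A/H\to0>-\beta$ at the endpoints.
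\end{proof}

A star denotes symmetric decreasing rearrangement. It preserves $h_r$ and, by the Brunn--Minkowski inequality, log-concavity. For nonnegative $f_i$ and sets $D$ of finite volume one has~\cite{BLL}
\begin{equation}\label{bll}
\int_Df_1*\cdots*f_m\le\int_{D^\star}f_1^\star*\cdots*f_m^\star,
\end{equation}
from which Wang and Madiman~\cite{WM} obtained, for every order,
\begin{equation}\label{wm}
h_r\Bigl(\sum\nolimits_iX_i\Bigr)\ge h_r\Bigl(\sum\nolimits_iX_i^\star\Bigr).
\end{equation}

\section{REPIs for Orders $>1$}

For $r>1$ and $0<x<1$ define
\begin{gather*}
\omega(x)=\frac{1-sx}{x^x(1-x)^{1-x}}\Bigl(\frac{\Gamma(r'+1)\,\Gamma(r'/x-r')}{\Gamma(r'/x)}\Bigr)^{sx},\\
\kappa_0=\pi\Bigl[\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac{2s}m\Bigr)^{m-1}\Bigr]^{r'}\Bigl(1+\frac1{r(m-1)}\Bigr)^{r'-1},\qquad
\kappa=\kappa(r,m)=\frac{\kappa_0}{\omega(1/m)^{2mr'}}.
\end{gather*}

\begin{Theorem}\label{big}
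Fix $r>1$ and $m\ge2$. If $n\to\infty$ and $\lambda=\lambda^{(n)}\to u$, then
\[
A_n(\lambda)=A(\lambda)+\frac{\log(\kappa n)+o(1)}n.
\]
For $\lambda=u$, the same holds when the infimum defining $A_n$ is restricted to i.i.d.\ vectors.
\end{Theorem}
The proof is in Section~\ref{bigproof}.

\begin{Proposition}\label{bigprop}
For fixed $r>1$ and $m\ge2$, as $n\to\infty$,
\[
\log c_n=\log c_\infty+\frac{\log(\kappa(r,m)\,n)+o(1)}n,\qquad
\frac1{\alpha_n}=\frac1{\alpha_\infty}+\frac{\log_2(\kappa(r,2)\,n)+o(1)}n.
\]
For $0<\alpha<1$, the best constant in~\eqref{repi} is $e^{o(1/n)}(mc_n)^\alpha/m$.
\end{Proposition}
\begin{proof}
Taking $\lambda=u$ in~\eqref{lin} gives both upper bounds. Now choose $\lambda^{(n)}$ achieving either infimum within $n^{-2}$. Since $A_n\ge A$, strict convexity of $A$ or Lemma~\ref{ratio} shows that $\lambda^{(n)}\to u$. Theorem~\ref{big} then gives the lower bounds, using $A\ge A(u)$ in the first case, and $A/H\ge-\beta$ and $H\le\log2$ in the second.

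For $\alpha<1$, we have $(\sum b_i)^\alpha\ge m^{\alpha-1}\sum b_i^\alpha$, with equality for equal $b_i$. So $(mc_n)^\alpha/m$ is a valid constant, and the i.i.d.\ part of Theorem~\ref{big} shows that it is optimal within a factor $e^{o(1/n)}$.
\end{proof}

For example, $c_n(2,2)=\frac{27}{32}\bigl(\frac{8\pi}{243}n+o(n)\bigr)^{1/n}$, where $\frac{27}{32}$ is the constant of~\cite{RS}.

\section{Sharp REPIs for Orders $<1$ and Log-Concave Densities}

Now let $0<r<1$ and $\sigma=-s=(1-r)/r$. Whenever $r<1$, the letter $C$ denotes a constant $\ge1$ that depends only on $r$ and may vary from line to line.

\begin{Theorem}\label{main}
For each $0<r<1$ there is $C_r$ with the following property. Let $X_1,\ldots,X_m\in\R^n$ be independent with log-concave densities, and put $b_i=N_r(X_i)/N_r(Y)$. Suppose that $\min_ib_i\ge\varepsilon\sum_ib_i$ with $\varepsilon>0$, and that $n\ge C_r\varepsilon^{-3}$. Then
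\begin{equation}\label{comp}
h_r\Bigl(\sum\nolimits_iX_i\Bigr)\ge h_r\Bigl(\sum\nolimits_i\sqrt{b_i}\,Y_i\Bigr).
\end{equation}
Equality holds if and only if each $X_i$ is distributed as a translate of $\sqrt{b_i}\,TY$, for one linear map $T$ with $|\det T|=1$.
\end{Theorem}

The proof is in Section~\ref{mainproof}. A condition on $n$ cannot be avoided. Indeed, for fixed $n$ and $r\to1$, the ratio $N_r(Y_1+Y_2)/N_r(Y)$ has a limit $>2$, because $Y$ is not Gaussian. For i.i.d.\ Gaussians the ratio is $2$.

To obtain REPIs we must also minimize over $b$. The Hessian of $\Phi_b$ is $-\operatorname{diag}(1/(\lambda_it_i))\le-r\mathbf I$, and the slope of $H$ is infinite at the boundary. So $\Phi_b$ has a unique, interior maximizer, which is denoted by $\lambda$ whenever $r<1$. Since $1\le t_i\le1/r$, it satisfies
\begin{equation}\label{crit}
b_i=\tau\lambda_i/t_i\ \text{ for some }\tau>0,\qquad\text{hence}\qquad\lambda_i\ge rb_i\Big/\sum\nolimits_jb_j.
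\end{equation}
Put $\Psi_n(b)=\log\bigl(N_r(\sum_i\sqrt{b_i}\,Y_i)/N_r(Y)\bigr)$. The following is proved in Section~\ref{escort}.

\begin{Lemma}\label{psi}
(a) For all $n$, $m$ and $b$, we have $\Psi(b)\le\Psi_n(b)\le\Psi(b)+1/n$.

(b) $\Psi_n$ is differentiable. If $\min_i\lambda_i\ge C/\sqrt n$, its partial derivatives are positive and, for $i\ne j$,
\[
\frac{\partial_i\Psi_n}{\partial_j\Psi_n}=1+\Bigl(1-\frac{b_j}{b_i}\Bigr)(\sigma\lambda_i+\epsilon_{ij}),\qquad|\epsilon_{ij}|\le\frac C{\sqrt n}.
\]
\end{Lemma}

In the next two statements $C_r$ is enlarged if necessary.

\begin{Proposition}\label{cprop}
Let $0<r<1$, $n\ge C_rm^3$ and $0<\alpha\le1$. The best constant in~\eqref{repi} for log-concave densities is
\[
c=\frac1m\Bigl(\frac{N_r(Y_1+\cdots+Y_m)}{N_r(Y)}\Bigr)^\alpha.
\]
Equality holds if and only if the $X_i$ are distributed as translates of $TY$, for one invertible linear map $T$.
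\end{Proposition}
\begin{proof}
These vectors clearly give equality. As in Proposition~\ref{bigprop}, it suffices to treat $\alpha=1$, where $c=e^{\Psi_n(u)}$. Suppose that $N_r(\sum X_i)\le c\sum N_r(X_i)$, and rescale so that $\sum b_i=1$. By~\eqref{free} and Lemma~\ref{psi}(a),
\[
A(b)\le\Psi(b)\le\Psi_n(u)\le A(u)+1/n.
\]
The Hessian of $A$ is at least $(1-r)\mathbf I$, so $|b-u|^2\le C/n$. Thus $b$ lies in the compact set of probability vectors with all entries $\ge1/(2m)$, and Theorem~\ref{main} gives $\Psi_n(b)\le\Psi_n(u)$.

On this set, \eqref{crit} and Lemma~\ref{psi}(b) show that $\partial_i\Psi_n>\partial_j\Psi_n$ whenever $b_i>b_j$. Moving two unequal entries toward each other therefore lowers $\Psi_n$, and $u$ is the only minimizer. Hence $b=u$ and equality holds in~\eqref{comp}.
\end{proof}

\begin{Proposition}\label{aprop}
Let $0<r<1$ and $n\ge C_r$. The smallest exponent for which~\eqref{repi} holds with $c=1$, for all $m$ and all log-concave densities, is
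\[
\alpha=\Bigl[\log_2\frac{N_r(Y_1+Y_2)}{N_r(Y)}\Bigr]^{-1}.
\]
For $m=2$, the equality cases are those of Proposition~\ref{cprop}.
\end{Proposition}
\begin{proof}
We may take $m=2$. The pair $Y_1,Y_2$ gives equality and excludes smaller exponents. By Lemma~\ref{psi}(a), $\alpha\to\alpha_\infty$ as $n\to\infty$.

Suppose that $N_r^\alpha(X_1+X_2)\le N_r^\alpha(X_1)+N_r^\alpha(X_2)$, and rescale so that $x=(b_1^\alpha,b_2^\alpha)$ is a probability vector. By~\eqref{free}, $0\ge\Phi_b(x)=A(x)+(1-1/\alpha)H(x)$. Lemma~\ref{ratio} confines $x_1$ to an interval around $\frac12$ whose length tends to $0$ as $n\to\infty$. For large $n$, Theorem~\ref{main} applies and gives $\Psi_n(b)\le0$, while $\Psi_n(b)=0$ at $x_1=\frac12$.

Uniformly on this interval, $y=1-b_2/b_1\to0$, and $\lambda\to u$ by~\eqref{crit}. By Lemma~\ref{psi}(b), the derivative of $\Psi_n(b)$ with respect to $x_1$ has the sign of
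\[
\frac{\partial_1\Psi_n}{\partial_2\Psi_n}-(1-y)^{1-\alpha}=y\Bigl(\frac\sigma2+1-\alpha_\infty+o(1)\Bigr).
\]
The bound on $\beta$ in Lemma~\ref{ratio} says that $\alpha_\infty<1+\sigma/2$. So $x_1=\frac12$ is the only minimizer on the interval. Hence $b_1=b_2$ and equality holds in~\eqref{comp}.
\end{proof}

These optimal values reduce to one-dimensional integrals: $Y_1+\cdots+Y_m$ has density proportional to $|x|^\nu\mathrm K_\nu(|x|)$, where $\mathrm K_\nu$ is the modified Bessel function and $2\nu=(m-1)n+m$. Lemma~\ref{psi}(a) also gives $(c_n/c_\infty)^n\le e$ for all $n$ and $m$, in contrast with the linear growth for $r>1$.

\section{Escorts of Exponential Sums}\label{escort}

Let $0<r<1$. The density of $Y$ is $\varphi(x)=e^{-|x|}/z_n$, where $z_n$ is $n!$ times the volume of the unit ball. Its norm $|Y|$ has the gamma law of shape $n$, and
\begin{equation}\label{hY}
h_{1/t}(Y)=\log z_n+n\,\frac{t\log t}{t-1}.
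\end{equation}
The characteristic function of $Y$ is $(1+|y|^2)^{-k}$ with $k=(n+1)/2$. We may thus write $Y_i=\sqrt{2G_i}\,Z_i$, with $G_i$ gamma of shape $k$ and $Z_i$ standard normal, all independent. (Gaussian mixtures were used to compare entropies of weighted sums in~\cite{ENT}.) Let $S=\sum_i\sqrt{b_i}\,Y_i$ have density $\theta$.

\begin{proof}[Proof of Lemma~\ref{psi}(a)]
The lower bound is~\eqref{free}. For $a>0$, H\"older's inequality applied to $\theta^r=(\theta e^{a|x|})^re^{-ra|x|}$ gives
\[
h_r(S)\le\sigma^{-1}\log\E e^{a|S|}+\log z_n+n\log(\sigma/a).
\]
The vector $S$ is distributed as $\sqrt{2W}Z_1$, where $W=\sum b_iG_i$. Choose $a^2=(1-r)\sigma/\tau$, so that $a\sqrt{2W}|Z_1|\le\frac\sigma\tau W+\frac{1-r}2|Z_1|^2$. By~\eqref{crit}, $1-\sigma b_i/\tau=1/t_i$, whence $\E e^{a|S|}\le r^{-n/2}\prod t_i^k$. With~\eqref{hY} this yields
\[
\Psi_n(b)\le\log\tau+\frac{\log r}{1-r}+\Bigl(1+\frac1n\Bigr)\frac1\sigma\sum\nolimits_i\log t_i.
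\]
By~\eqref{crit}, $\Psi(b)=\Phi_b(\lambda)$ is the same expression without the $1/n$. It remains to note that $\sum\log t_i\le\sigma$.
\end{proof}

Define the probability measure $\mathrm d\mu=\theta^{r-1}(S)\d\P/\int\theta^r$. Under $\mu$, the vector $S$ has the escort density $\theta^r/\int\theta^r$, and conditional laws given $S$ are unchanged.

\begin{Lemma}[Tilting]\label{tilt}
Let $w\ge0$ be a random variable with $\E w=1$, and let $\tilde S$ have the law of $S$ under $w\d\P$. Then
\[
\E_\mu w^r\le e^{(1-r)(h_r(\tilde S)-h_r(S))}\le(\E_\mu w)^r.
\]
\end{Lemma}
\begin{proof}
The density of $\tilde S$ is $\theta(x)\E(w|S=x)$, so the middle term is $\E_\mu[\E_\mu(w|S)^r]$. Both bounds follow from Jensen's inequality.
\end{proof}

\begin{Lemma}[Concentration]\label{conc}
Put $\xi_i=G_i/k-1$. For $0<\delta\le1$,
\[
\mu\bigl(\bigl||Y_i|-nt_i\bigr|>\delta n\bigr)\le4e^{-n\delta^2/C},\qquad\E_\mu(\xi_i-\sigma\lambda_i)^2\le C/n.
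\]
\end{Lemma}
\begin{proof}
We have $\Phi_b(\lambda')\le\Psi(b)-\frac r2|\lambda'-\lambda|^2$ for all $\lambda'$. Multiplying $b_i$ by $e^x$ therefore adds at most $\lambda_ix+x^2/(2r)$ to $\Psi$, and at most $\lambda_ix+x^2/(2r)+1/n$ to $\Psi_n$.

Let $(R,a,j)$ be $(|Y_i|,n,2)$ or $(G_i,k,1)$. The weight $w=(1+v)^ae^{-vR}$ has mean $1$, and its effect on the law of $S$ is to divide $b_i$ by $(1+v)^j$. Put $\bar R=a+jn\sigma\lambda_i/2$. Since $1-r=r\sigma$, the first bound of Lemma~\ref{tilt} gives
\begin{equation}\label{mgf}
\log\E_\mu e^{-rv(R-\bar R)}\le\tfrac12+Cnv^2\qquad(|v|\le\tfrac12).
\end{equation}
In the first case $\bar R=nt_i$, and we apply Chernoff's bound with $v=\pm r\delta/(2C)$. In the second case $|\bar R-kt_i|\le C$, and $v=\pm1/(2\sqrt n)$ gives $\E_\mu(R-\bar R)^2\le Cn$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{psi}(b)]
Apply Lemma~\ref{tilt} to $w=\prod_i(1+v_i)^ke^{-v_iG_i}$. By~\eqref{mgf} the $G_i$ have exponential moments under $\mu$. So both bounds equal $1-rk\sum v_i\E_\mu\xi_i+o(|v|)$ as $v\to0$. Hence $\Psi_n$ is differentiable and $b_i\partial_i\Psi_n=\frac{2k}{n\sigma}\E_\mu\xi_i$.

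Inserting the factor $\xi_i$ in $\E e^{\mathrm iy\cdot S}=\prod_l(1+b_l|y|^2)^{-k}$ multiplies it by $x_i=(1+b_i|y|^2)^{-1}-1$. Inserting $\xi_i\xi_j$ multiplies it by $x_ix_j$. Since $b_jx_i-b_ix_j=(b_i-b_j)x_ix_j$, the variable $b_j\xi_i-b_i\xi_j-(b_i-b_j)\xi_i\xi_j$ has conditional mean zero given $S$, and so has mean zero under $\mu$.

If $\sqrt n\lambda_j$ is large enough, Lemma~\ref{conc} gives $\E_\mu\xi_j\ge\frac13(\E_\mu\xi_j^2)^{1/2}>0$. Thus
\[
\frac{\partial_i\Psi_n}{\partial_j\Psi_n}=1+\Bigl(1-\frac{b_j}{b_i}\Bigr)\frac{\E_\mu\xi_i\xi_j}{\E_\mu\xi_j},
\]
and by Cauchy--Schwarz the last quotient is within $C/\sqrt n$ of $\sigma\lambda_i$.
\end{proof}

\begin{Lemma}[Monotone likelihood ratios]\label{mlr}
Let $\mu_i$ be the law of $|Y_i|$ under $\mu$, and let $G$ be gamma of shape $n$. The density of $\mu_i$ relative to the law of $G$ is nondecreasing. Its density relative to the law of $G/r$ is nonincreasing.
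\end{Lemma}
\begin{proof}
Under $\mu$, the density of $Y_i$ is proportional to $\varphi q$, where $q(x)=\E\,\theta^{r-1}(\sqrt{b_i}\,x+\sum_{j\ne i}\sqrt{b_j}\,Y_j)$ is radial. As $\theta$ is a mixture of translates of a multiple of $e^{-|x|/\sqrt{b_i}}$, its logarithm is $b_i^{-1/2}$-Lipschitz. Hence $q(x)\le q(y)e^{(1-r)|x-y|}$, so $q$ is finite and $q(x)e^{-(1-r)|x|}$ is nonincreasing in $|x|$. As $\theta$ is log-concave, $q$ is convex, and therefore nondecreasing in $|x|$.
\end{proof}

\section{A Local Limit Proof of Theorem~\ref{big}}\label{bigproof}

Here $r>1$ and $m$ are fixed. We reduce the problem to balls and then compute the entropy of their sum up to $o(1)$; its leading term was found in~\cite{WL}. The cost of the reduction is given by an inequality of the classical Carlson--Levin type. For a density $F$ on $(0,\infty)$, put $I_x(F)=(1-sx)\int F(v)v^{-sx}\d v$.

\begin{Lemma}\label{carlson}
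For $0<x<1$ we have $I_x(F)\le\omega(x)\|F\|_r^x$, with equality for $F\propto(v^{-sx}-1)_+^{r'-1}$.
\end{Lemma}
\begin{proof}
The beta integral $J=\int_0^1(v^{-sx}-1)^{r'}\d v$ equals the ratio of gamma functions in $\omega(x)$. For $a>0$, H\"older's inequality gives
\[
\int Fv^{-sx}\le a^{-sx}+\int F\,(v^{-sx}-a^{-sx})_+\le a^{-sx}+\|F\|_rJ^sa^{s(1-x)}.
\]
Minimizing in $a$ gives the bound. For the stated $F$, both steps are equalities at $a=1$.
\end{proof}

\begin{Lemma}\label{llt}
Fix a bounded nonincreasing density $F$ on $(0,\infty)$ with bounded support. Let $\lambda\to u$ as $n\to\infty$, and let $X_i$ have density proportional to $F\bigl((|x|^2/(nt_i))^{n/2}\bigr)$. Then
\[
\Delta_\lambda(X)=\frac n2A(\lambda)+\frac12\log(\kappa_0n)-mr'\log\frac{I_{1/m}(F)}{\|F\|_r^{1/m}}+o(1).
\]
\end{Lemma}
\begin{proof}
The normalizing factor of $X_i$ is the volume $V_i\sim(2\pi et_i)^{n/2}/\sqrt{\pi n}$ of the ball of radius $\sqrt{nt_i}$, and $h_r(X_i)=\log V_i-r'\log\|F\|_r$. Let $Z_i$ be i.i.d.\ with standard normal density $\gamma$, and put $U=\sum\sqrt{\lambda_i}Z_i$ and $T_i=(|Z_i|^2-nt_i)/2$. Writing each density relative to $\gamma$, we find that $\sum\sqrt{\lambda_i}X_i$ has density
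\begin{equation}\label{dens}
(1+o(1))\,e^{-ns/2}\prod\nolimits_it_i^{-n/2}\;\gamma(z)Q(z),\qquad Q(z)=(\pi n)^{m/2}\,\E\Bigl(\prod\nolimits_ig_i(T_i)\Bigm|U=z\Bigr).
\end{equation}
Here the $o(1)$ does not depend on $z$, and $g_i(y)=e^yF\bigl((1+2y/(nt_i))^{n/2}\bigr)$ for $y>-nt_i/2$, with $g_i=0$ elsewhere. The $g_i$ are dominated by a fixed multiple of $e^y$ and vanish beyond a fixed point. They converge a.e.\ to $e^yF(e^{y/(1-s/m)})$, whose integral is $I=I_{1/m}(F)$.

By rotation invariance take $z=(a,\ldots,a)$. Given $U=z$, the vector $T=(T_1,\ldots,T_m)$ is a sum of $n$ i.i.d.\ vectors whose entries are quadratic polynomials in Gaussians. Each has mean $\frac12(a^2-1/r)\lambda$ and covariance $\frac12M$, where
\[
M_{ij}=\bigl(\delta_{ij}-\sqrt{\lambda_i\lambda_j}\bigr)^2+2a^2(\lambda_i\delta_{ij}-\lambda_i\lambda_j).
\]
At $\lambda=u$, this matrix has eigenvalue $1-1/m$ on $u$ and $1-2(1-a^2)/m$ on $u^\perp$. Also, $M$ increases with $a^2$. So there is $\eta>0$ such that $M\ge\eta\mathbf I$ for all $a^2\ge1/(2r)$ and all large $n$.

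Any real quadratic polynomial $q$ in Gaussians satisfies $|\E e^{\mathrm iq}|^{-4}\ge1+2\operatorname{Var}q$. Indeed, after diagonalization each term $pZ^2+p'Z$ contributes a factor $(1+4p^2)e^{2p'^2/(1+4p^2)}\ge1+4p^2+2p'^2$. For $a^2\ge1/(2r)$, the conditional characteristic function of $T/\sqrt n$ is therefore bounded by $(1+\eta|y|^2/n)^{-n/4}$. This bound decreases with $n$ and is integrable for $n>2m$. By Fourier inversion, the conditional densities of $T/\sqrt n$ are uniformly bounded in this range, and hence so is $Q$.

If $ra^2=1+x\sqrt{2/n}$ with $x$ fixed, the central limit theorem and the same bound show that these densities converge uniformly. The limit is normal with mean $xu/(\sqrt2r)$ and covariance $\frac12M_0$, where $M_0$ is $M$ at $\lambda=u$, $a^2=1/r$. Hence
\[
Q(z)\to I^m(\det M_0)^{-1/2}\exp\Bigl(-\frac{x^2}{2r^2(m-1)}\Bigr),\qquad\det M_0=\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac{2s}m\Bigr)^{m-1}.
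\]
Under the escort $\mathcal N(0,\mathbf I/r)$ of $\gamma$, the variable $x=(r|z|^2-n)/\sqrt{2n}$ tends to a standard normal in total variation. The event $a^2<1/(2r)$ has exponentially small probability, and $Q=O(n^{m/2})$ everywhere. Consequently
\[
\frac{\int\gamma^rQ^r}{\int\gamma^r}\to I^{mr}(\det M_0)^{-r/2}\Bigl(1+\frac1{r(m-1)}\Bigr)^{-1/2}.
\]
Since $h_r(Z_1)=\frac n2\log2\pi+\frac n2r'\frac{\log r}r$, formula~\eqref{dens} gives
\[
h_r\Bigl(\sum\nolimits_i\sqrt{\lambda_i}X_i\Bigr)=\frac n2\Bigl(\log2\pi e+r'\frac{\log r}r+r'\sum\nolimits_i\log t_i\Bigr)+\frac12\log\frac{\kappa_0}\pi-mr'\log I+o(1).
\]
Subtracting $\sum\lambda_ih_r(X_i)$ completes the proof.
\end{proof}

For the upper bound in Theorem~\ref{big}, truncate the extremal function of Lemma~\ref{carlson} (with $x=1/m$) at a fixed height and normalize it. Apply Lemma~\ref{llt}, then let the height tend to infinity. For $\lambda=u$ these test vectors are i.i.d.

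For the lower bound, let $B_n(\lambda)$ be the infimum of $\Delta_\lambda$ over vectors uniform on centered balls. By~\eqref{wm} we may assume that each $X_i$ has a radial nonincreasing density $f_i$. Then $X_i$ is uniform on a centered ball of random volume $V_i$. The density $F_i=\E[V_i^{-1}1_{(0,V_i)}]$ satisfies $\|F_i\|_r=\|f_i\|_r$ and $I_x(F_i)=\E V_i^{-sx}$. Minkowski's inequality and Lemma~\ref{carlson} bound the $L^r$ norm of the density of $\sum\sqrt{\lambda_i}X_i$ by
\[
e^{-sB_n(\lambda)}\prod\nolimits_i\E V_i^{-s\lambda_i}\le e^{-sB_n(\lambda)}\prod\nolimits_i\omega(\lambda_i)\|f_i\|_r^{\lambda_i}.
\]
Thus $\frac n2A_n(\lambda)\ge B_n(\lambda)-r'\sum_i\log\omega(\lambda_i)$. It remains to show, for any sequence of tuples $X$ uniform on centered balls, that
\begin{equation}\label{balls}
\Delta_\lambda(X)-\tfrac n2A(\lambda)\ge\tfrac12\log(\kappa_0n)-o(1).
\end{equation}

With $W_i=\sqrt{\lambda_i}X_i$ and $b_i=N_r(W_i)$, the left side equals $\frac n2[\log N_r(\sum W_i)-\Phi_b(\lambda)]$. We need only consider those $n$ for which it is at most $\log n$. Along them, \eqref{free} gives $\Psi(b)-\Phi_b(\lambda)\to0$. Transfer a fixed small mass $\eta$ from $\lambda_j$ to $\lambda_i$. As $u$ is a critical point of $A+H$, we obtain $\limsup\eta\log(b_i/b_j)\le O(\eta^2)$. Hence $b_i/b_j\to1$ for all $i,j$.

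The map $\lambda\mapsto(\lambda_it_i/\sum_j\lambda_jt_j)_i$ of the simplex fixes $u$, with differential $\frac{m-2s}{m-s}\mathbf I\neq0$ there. So there are $\tilde\lambda\to u$ with $b_i\propto\tilde\lambda_i(1-s\tilde\lambda_i)$. This relation makes $\tilde\lambda$ a critical point of $\Phi_b$. The Hessian of $\Phi_b$ is $-\operatorname{diag}((1-2s\lambda_i)/(\lambda_it_i))$, which is negative near $u$, so $\Phi_b(\lambda)\le\Phi_b(\tilde\lambda)$.

The left side of~\eqref{balls} is therefore at least $\Delta_{\tilde\lambda}(\tilde X)-\frac n2A(\tilde\lambda)$, where $\tilde X_i=W_i/\tilde\lambda_i^{1/2}$. After a common dilation, which leaves $\Delta_{\tilde\lambda}$ unchanged, these vectors are uniform on balls of squared radii $n(1-s\tilde\lambda_i)$. Lemma~\ref{llt} with $F=1_{(0,1)}$ gives~\eqref{balls}, and Theorem~\ref{big} follows.\hfill\qedsymbol

\section{A Tilting Proof of Theorem~\ref{main}}\label{mainproof}

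We use the notation of Section~\ref{escort}. The idea is that a competitive log-concave density lies above $\varphi$ at nearly all radii between $n$ and $n/r$. Under $\mu$, the radius $|Y_i|$ concentrates strictly inside this range, so the gain there outweighs the loss outside.

By~\eqref{wm}, we first take the $X_i$ radial and assume that
\begin{equation}\label{assume}
h_r\Bigl(\sum\nolimits_iX_i\Bigr)\le h_r(S).
\end{equation}
Write the density of $X_i/\sqrt{b_i}$ as $f_i(x)=\varphi(x)e^{\psi_i(|x|)}$, with $\psi_i$ concave and with values in $[-\infty,\infty)$. We show that $f_i=\varphi$ for all $i$. Put
\[
\delta=\frac{(1-r)\varepsilon}4,\qquad\ell=\log\frac{n!\,e^n}{n^n}\le1+\log n,\qquad L=\frac\sigma{2r\varepsilon}+\ell,\qquad d=6\sqrt{nL}.
\]
By~\eqref{crit}, both $\lambda_i$ and $1-\lambda_i$ are at least $r\varepsilon$, so $1+4\delta\le t_i\le1/r-4\delta$. Since $n\varepsilon^3\ge C_r\geq1$, we have $n\varepsilon^2\ge n^{1/3}$, and $L/(n\delta^2)$ is as small as we wish when $C_r$ is large. In particular we may assume that $d\le r\delta n$.

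\smallskip\noindent\emph{Step 1: An upper bound on $\psi_i$.}
With $G$ gamma of shape $n$, define for $t>0$
\[
K_i(t)=\log\frac{\|f_i\|_{1/t}}{\|\varphi\|_{1/t}}=t\log\E e^{\psi_i(tG)/t}.
\]
Fradelizi, Madiman and Wang~\cite{FMW} proved that $p\mapsto\log(p^n\int f^p)$ is concave for log-concave $f$; see also~\cite[Theorem~2]{Rioul}. Thus $pK_i(1/p)$ is concave in $p$, and so $K_i$ is concave. By the choice of $b_i$, we have $K_i(1)=K_i(1/r)=0$, whence $K_i(t_i)\ge0$.

Now $h_{1/t_i}(X_i/\sqrt{b_i})=h_{1/t_i}(Y)+K_i(t_i)/(\sigma\lambda_i)$, and $\sum\lambda_ih_{1/t_i}(Y)=h_r(Y)+nA(\lambda)$ by~\eqref{hY}. Applying~\eqref{dct} to the $X_i/\sqrt{\lambda_i}$ gives
\[
h_r\Bigl(\sum\nolimits_iX_i\Bigr)\ge h_r(Y)+\frac n2\Psi(b)+\frac1\sigma\sum\nolimits_iK_i(t_i).
\]
By~\eqref{assume} and Lemma~\ref{psi}(a), $K_i(t_i)\le\sigma/2$. Concavity then gives $K_i(t)\le K_i(t_i)/\min(\lambda_i,1-\lambda_i)\le\sigma/(2r\varepsilon)$ for every $t>0$.

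Since $f_i$ is radially nonincreasing, $\int f_i^{1/t}$ is at least the value of $f_i^{1/t}$ at radius $nt$ times the volume of the ball of that radius. This reads $\psi_i(nt)\le K_i(t)+t\ell$. Therefore
\begin{equation}\label{rough}
\psi_i(\rho)\le L(1+\rho/n)\qquad(\rho>0).
\end{equation}

\smallskip\noindent\emph{Step 2: The sign of $\psi_i$.}
Let $t\in\{1,1/r\}$. Then $e^{\psi_i(tG)/t}\d\P$ is a probability measure; write $\tilde\E$ for its expectation. Its Kullback--Leibler divergence from $\P$ is $\tilde\E\psi_i(tG)/t$. By Jensen's inequality,
\[
\psi_i(t\,\tilde\E G)\ge\tilde\E\psi_i(tG)\ge0,
\]
and the last inequality is strict unless $f_i=\varphi$. To locate $\tilde\E G$, take $v=\pm\sqrt{L/n}$, so that $|v|\le\frac14$. By~\eqref{rough} and the bound $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$,
\[
v(\tilde\E G-n)\le\log\tilde\E e^{v(G-n)}\le L-vn-n\log(1-v-L/n)\le6L.
\]
So $|\tilde\E G-n|\le d$. By concavity, $\psi_i\ge0$ on $[n+d,(n-d)/r]$. In particular $\eta_i=\psi_i(nt_i)\ge0$, and $\eta_i=0$ only if $f_i=\varphi$.

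This interval contains $n(t_i\pm3\delta)$. With $J_i=[n(t_i-\delta),n(t_i+\delta)]$, concavity gives
\begin{equation}\label{fine}
\psi_i\ge\frac{\eta_i}2\ \text{ on }J_i,\qquad\psi_i(\rho)\le\eta_i\Bigl(1+\frac{|\rho-nt_i|}{3\delta n}\Bigr)\ \text{ for all }\rho.
\end{equation}

\smallskip\noindent\emph{Step 3: The loss in the tails.}
Put $\bar\eta_i=\min(\eta_i,1)$. For $t\in\{1,1/r\}$ we claim that
\begin{equation}\label{loss}
\E\bigl(1-e^{r\psi_i(tG)}\bigr)_+\le\E\bigl(1-e^{\psi_i(tG)/t}\bigr)_+=\E\bigl(e^{\psi_i(tG)/t}-1\bigr)_+\le C\bar\eta_i/\delta.
\end{equation}
The first two relations hold because $r\le1/t$ and $K_i(t)=0$. The last is immediate if $\eta_i\ge\delta$, as the middle terms are at most $1$. Otherwise, \eqref{fine} gives $\psi_i(tG)/t\le(\eta_i/\delta)R$ with $R=1+1/r+G/(2n)$. We then use $e^{(\eta_i/\delta)R}-1\le(\eta_i/\delta)e^R$ and $\E e^R\le C$.

For $|y|\le n/2$, the density of $G$ at $n+y$ is at least $\frac12e^{-\ell-y^2/n}$. Hence the intervals $[n+d,n+2d]$ and $[(n-2d)/r,(n-d)/r]$ have probability at least $e^{-145L}$ for $G$ and for $G/r$, respectively. Neither meets $J_i$, so by Lemma~\ref{conc} each has $\mu_i$-measure at most $4e^{-n\delta^2/C}$. By Lemma~\ref{mlr}, the density of $\mu_i$ relative to the law of $G$ on $[0,n+d]$, and relative to the law of $G/r$ on $[(n-d)/r,\infty)$, is at most
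\[
\zeta=4e^{145L-n\delta^2/C}.
\]
For large $C_r$ we have $\zeta\le4e^{-n^{1/3}/C}$. Put $w_i=e^{r\psi_i(|Y_i|)}$. Since $\psi_i\ge0$ between these two ranges, \eqref{loss} yields
\begin{equation}\label{tail}
\E_\mu(1-w_i)_+\le C\zeta\bar\eta_i/\delta.
\end{equation}

\smallskip\noindent\emph{Step 4: The comparison.}
Let $\eta=\bar\eta_j$ be the largest of the $\bar\eta_i$. By~\eqref{fine},
\[
\prod\nolimits_iw_i\ge\Bigl(1+\frac{r\eta}2\,1_{|Y_j|\in J_j}\Bigr)\prod\nolimits_i\min(w_i,1)\ge1+\frac{r\eta}2\,1_{|Y_j|\in J_j}-2\sum\nolimits_i(1-w_i)_+.
\]
For large $C_r$, Lemma~\ref{conc} gives $\mu_j(J_j)\ge\frac12$. Also $m\le1/\varepsilon$, so $m/\delta\le Cn$. By~\eqref{tail},
\[
\E_\mu\prod\nolimits_iw_i\ge1+\eta\,(r/4-Cn\zeta)\ge1+r\eta/8.
\]
Under the weight $w=\prod_ie^{\psi_i(|Y_i|)}$, the vector $S$ has the law of $\sum X_i$. Lemma~\ref{tilt} and~\eqref{assume} give $\E_\mu\prod w_i\le1$. Hence $\eta=0$, and $f_i=\varphi$ for all $i$. This proves~\eqref{comp}.

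\smallskip\noindent\emph{Step 5: Equality.}
The stated vectors give equality by affine invariance. Conversely, suppose that equality holds for vectors $X_i$ with densities $g_i$, not assumed radial, and let $g=g_1*\cdots*g_m$. By~\eqref{wm} and Steps 1--4, $X_i^\star$ is distributed as $\sqrt{b_i}\,Y$. For $y>0$ and $D=\{g>y\}$, \eqref{bll} gives
\[
\int(g-y)_+=\int_D(g-y)\le\int_{D^\star}(\theta-y)\le\int(\theta-y)_+.
\]
Now $\int g^r=r(1-r)\int_0^\infty y^{r-2}\bigl(1-\int(g-y)_+\bigr)\d y$, and likewise for $\theta$. So equality holds above for a.e.\ $y$. Fix such a $y$ for which $D$ has positive volume, and put $p(x)=\P(x+X_3+\cdots+X_m\in D)$. Then
\[
\int_Dg=\int(g_1*g_2)\,p\le\int(g_1^\star*g_2^\star)\,p^\star\le\int_{D^\star}\theta=\int_Dg.
\]
The first inequality is Riesz's. The second holds because $g_1^\star*g_2^\star$ is radially nonincreasing and, by~\eqref{bll}, the integral of $p^\star$ over a centered ball is at most that of $1_{D^\star}*g_3^\star*\cdots*g_m^\star$.

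Decompose $g_1$, $g_2$ and $p$ into superlevel sets. We find a superlevel set $P$ of $p$, of finite positive volume, such that $\int_P1_{D_1}*1_{D_2}=\int_{P^\star}1_{D_1^\star}*1_{D_2^\star}$ for almost all pairs of superlevel sets $D_1,D_2$ of $g_1,g_2$. As the $g_i^\star$ are exponential, these sets vary continuously in measure, and the radius $\rho_i$ of $D_i^\star$ takes every positive value. The identity thus holds for all pairs.

Let $\rho$ be the radius of $P^\star$. By Burchard's theorem~\cite{Burchard}, if $\rho_1,\rho_2,\rho$ satisfy the strict triangle inequalities, then $D_1,D_2,P$ are homothetic ellipsoids up to null sets, and the center of $P$ is the sum of the other two centers. Given $\rho_1$, the choice $\rho_2=\max(\rho_1,\rho)$ meets this condition, and still does when $\rho_1$ is perturbed. So every $D_1$ is an ellipsoid homothetic to $P$, whose center is locally constant in $\rho_1$, hence constant. The same holds for $D_2$. Repeating the argument for each pair $X_1,X_i$ gives a common map $T$, and Theorem~\ref{main} follows.\hfill\qedsymbol

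\end{document}
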